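# Exact Tests in Fixed-Effects Designs with Unknown Scale and Error Distribution Require a Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differences-in-differences (DID), triple differences and group-specific trends all remove additive biases, and additivity depends on the scale of the outcome. We ask which of these devices can still test for an effect when the scale is unknown. In our model, an unknown increasing transformation of a continuous outcome is linear in fixed effects and treatment. The errors are independent, with unknown densities shared within given classes of units. We prove that a test with exact size and nontrivial power exists if and only if the design contains a DID, where a matched pair counts as a degenerate DID. Triple differences contain none, and neither does a two-way design with group-specific trends. In a design without a DID, with normal errors and generic fixed effects, every sufficiently small effect produces exactly the same distribution of ranks as no effect with slightly non-normal errors. No number of matched sets of fixed size can then guarantee power above the level, even for a conservative test. For matched quadruples, we show that a sign test is exact on every scale and is uniformly most powerful among exact tests against one-sided alternatives with independent, identically distributed quadruples. It also admits a sensitivity analysis.

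## 1 Assessing policy changes when the scale of the outcome is in doubt

Policies are seldom assigned at random, so their evaluation usually rests on a model for bias. An investigator studying a cut in sick pay may allow affected and exempt workers to differ by a constant, and allow both groups to share a trend. This leads to DID. If the trends might diverge, she may add a linear trend for each group, or add an unaffected region and take a third difference. Each step appears to make the study more credible, because each removes another additive bias.

Biases that add in days of absence do not add in the logarithm of days. Keele, Small, Hsu and Fogarty (2019) make this point with the patterns of effects of Campbell (1969). When the groups differ at baseline and both change, a transformation can erase the apparent effect. Their methods for matched quadruples take the scale as given. Their discussion raises a more basic question: which devices for removing bias still work if the biases are additive on some scale that nobody knows?

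### 1.1 Earlier work on functional form

Roth and Sant'Anna (2023) determine when parallel trends in means holds on all scales at once. Athey and Imbens (2006) and Fernández-Val et al. (2024) give scale-invariant models that identify effects from the full distribution in each cell, and Akbari and Kiyavash (2024) do so for a triple design. These approaches estimate the distributions in the cells. A matched set with its own nuisance parameters may have only one person per cell.

Comparing two probabilities of the form Pr(one response exceeds another) is an old way to measure interaction (Patel and Hoel 1973). It underlies the leapfrog estimator of Abrevaya (1999) and is related to the rank DID of Lei (2024). The sufficiency half of our first theorem is this known idea.

The search for statistics whose means are free of fixed effects is the subject of functional differencing (Bonhomme 2012). Dano, Honoré and Weidner (2025) treat general fixed effects with logistic errors. On a known scale, Lei and Bickel (2021) construct exact tests for linear models with exchangeable errors. Lehmann and Stein (1949) studied optimal exact tests for hypotheses of invariance. We know of no earlier necessary and sufficient condition for general designs when the scale and the error distribution are both unknown.

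### 1.2 Motivating a classification of designs

One might expect that each higher-order device has a rank version waiting to be found. We show that it does not. The only equalities that survive ignorance of the scale and the error distribution say that translated parts of the design have the same distribution of ranks. An effect can violate one of these equalities only if the design contains a DID.

Section 2 gives the model and states this fact precisely. Section 3 classifies designs, first for exact tests and then for conservative tests in matched studies. Section 4 derives the optimal exact test for matched quadruples. Section 5 treats triple differences and group-specific trends. The two longer proofs are in the appendix.

## 2 Fixed-Effects Designs on an Unknown Scale

### 2.1 Notation and a Model of Additive Bias

There are $N$ units. Unit $j$ has a real response $R_j$, a treatment level $z_j$, a vector $x_j$ that encodes the biases to be removed, and a class $\kappa(j)$. The *design* is the fixed list of the $(x_j,z_j,\kappa(j))$. We assume

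$$h(R_j)=x_j^T\theta+\tau z_j+\epsilon_j ,\tag{1}$$

where the $\epsilon_j$ are independent and $\epsilon_j$ has density $f_{\kappa(j)}$. The *scale* $h$ is an increasing homeomorphism of $\mathbb R$. The scale, the vector $\theta$ and the densities are unknown and unrestricted.

With one class the errors are identically distributed. With one class per period their distribution may change over time. We include an indicator for each class in $x_j$, which does not alter the model because the location of each $f_\kappa$ is free.

Fix $0<\alpha<1$. A test is a measurable function $T:\mathbb R^N\to[0,1]$ giving the probability of rejection. A *null distribution* is any distribution (1) with $\tau=0$. A test is:

- *valid* if $E(T)\le\alpha$ under every null distribution;
- *exact*, or similar, if $E(T)=\alpha$ under every null distribution;
- *trivial* if $E(T)=\alpha$ under every distribution (1).

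Power is continuous in $\tau$, so every unbiased test is exact.

Call $\theta$ *generic* if $(x_a-x_b-x_c+x_d)^T\theta\neq0$ for all units $a,b,c,d$ for which the vector in parentheses is nonzero. This excludes finitely many hyperplanes.

### 2.2 Differences-in-Differences Within a Design

**Definition.** A design *contains a DID* if it has units $a\ne b$ and $c\neq d$ with

$$x_a-x_b=x_c-x_d,\qquad \kappa(a)=\kappa(c),\quad\kappa(b)=\kappa(d),\qquad z_a-z_b>z_c-z_d .$$

In the usual DID, $a$ and $b$ come from the treated group after and before the intervention, and $c$ and $d$ are the corresponding controls. The two pairs may share units. In particular, a treated unit $a$ and a control $b$ with the same $x$ and class form the degenerate DID $(a,b,b,a)$.

Given a DID, let

$$V=1\{R_a>R_b\}-1\{R_c>R_d\}.$$

The differences $\epsilon_b-\epsilon_a$ and $\epsilon_d-\epsilon_c$ have the same distribution function $H$. With $m=(x_a-x_b)^T\theta$, we have on every scale

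$$E(V)=H\{m+\tau(z_a-z_b)\}-H\{m+\tau(z_c-z_d)\}.\tag{2}$$

### 2.3 The Equalities That Hold on Every Scale

The *type* of unit $j$ is $a(j)=(x_j,\kappa(j))$. Let $\mathcal A$ be the set of types in the design. For a type $a=(x,\kappa)$ and a vector $v$, write $a+v=(x+v,\kappa)$. For a family $q=(q_a)_{a\in\mathcal A}$ of integrable functions, define

$$J_q(a_1\cdots a_r)=\int_{y_1<\dots<y_r}q_{a_1}(y_1)\cdots q_{a_r}(y_r)\,dy .$$

For densities, this is the probability that independent draws fall in the stated order. Call $q$ *parallel* if

$$J_q(a_1\cdots a_r)=J_q\{(a_1+v)\cdots(a_r+v)\}\tag{3}$$

whenever all the types shown belong to $\mathcal A$. Repeated types are allowed.

The order probabilities of every null distribution satisfy (3), since a common shift on the scale $h$ preserves order. Our main technical result is that no further equalities hold.

**Proposition 1.** *Let $\psi$ be bounded and measurable, with mean zero under every null distribution. Then*

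$$\int\psi(y)\prod_{j=1}^N q_{a(j)}(y_j)\,dy=0$$

*for every parallel family of compactly supported densities.*

The statistic $\psi$ need not be a function of ranks. The proof is in §A.3.

## 3 Which Designs Can Detect an Effect

### 3.1 Exact Tests

**Theorem 1.** *Under (1), a nontrivial exact test exists if and only if the design contains a DID. If it does, there is an exact test whose power exceeds $\alpha$ whenever $\tau>0$ and the error densities are everywhere positive.*

*Proof.* If the design contains a DID, (2) shows that $T=\alpha+\alpha(1-\alpha)V$ has the stated properties.

Suppose it contains none. Units of the same type then have the same treatment, since otherwise they would form a degenerate DID. So we may write $z_a$ for the treatment of type $a$.

Let $a\neq b$ be types with $a+v,b+v\in\mathcal A$. Units of types $a+v,b+v,a,b$ satisfy the equalities in the definition, and they still do if the two pairs are interchanged. Hence $z_{a+v}-z_{b+v}=z_a-z_b$. That is, $z_{a+v}-z_a$ depends only on $v$.

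Now fix any $(h,\theta,\tau,f)$ and put $q_a(y)=f_{\kappa(a)}(y-x_a^T\theta-\tau z_a)$. Each $q_{a+v}$ is $q_a$ shifted by an amount that depends only on $v$, so $q$ is parallel. If $T$ is exact, then

$$\psi(y)=T\{h^{-1}(y_1),\dots,h^{-1}(y_N)\}-\alpha$$

has mean zero under every null distribution. When the $f_\kappa$ have compact support, Proposition 1 shows that the power of $T$ at $(h,\theta,\tau,f)$ is $\alpha$. The general case follows by approximating the $f_\kappa$ in $L^1$. ∎

### 3.2 Conservative Tests in Matched Designs

Theorem 1 leaves room for conservative tests. The next result shows that a small effect can be imitated exactly. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 2.** *Suppose the design contains no DID, and let $\Theta$ be a compact set of generic values of $\theta$. There are $\tau_0>0$ and $K<\infty$ with the following property. For each $\theta\in\Theta$ and $|\tau|\le\tau_0$ there are densities $\tilde f_\kappa$ with*

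$$\sup_y\,|\tilde f_\kappa(y)/\varphi(y)-1|\le K|\tau|$$

*such that the ranks of $R_1,\dots,R_N$ have the same distribution under $(\theta,\tau)$ with standard normal errors as under $(\theta,0)$ with error densities $\tilde f_\kappa$.*

The proof is in §A.4.

Consider now a study with $I$ independent matched sets, each a copy of one design. Set $i$ has its own vector $\theta_i$, its own error densities and an added intercept $\mu_i$. The scale and the effect are common to all sets. A valid test must hold its level for all values of the nuisance parameters.

To evaluate power, take standard normal errors and fix $\theta_1,\theta_2,\dots$ in a compact set $\Theta$ of generic values. The *guaranteed power* at $\tau$ is the infimum of the power over $h$ and $\mu_1,\dots,\mu_I$.

**Corollary.** *(a) If the design contains a DID, there are valid tests whose guaranteed power tends to one as $I\to\infty$, for every $\tau>0$.*

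*(b) If it does not, every valid test has guaranteed power at most $\alpha$, for every $I$ and every $|\tau|\le\tau_0$. Here $\tau_0$ does not depend on $I$.*

*Proof.* (a) Reject when $\sum_iV_i\ge\{2I\log(1/\alpha)\}^{1/2}$. This is valid by (2) and Hoeffding's inequality. The distribution of $V_i$ does not involve $h$ or $\mu_i$. By (2) and compactness, $E(V_i)$ is bounded below by a positive constant, so the power tends to one.

(b) Let $T$ be valid. Apply Lemma 1 of §A.1 to $T$ with $M=0$. It gives a test $T^*$ that depends only on the ranks when all responses are positive. On the identity scale, $T^*$ has mean at most $\alpha$ under every null distribution. Its power on that scale, for any intercepts, is at least the guaranteed power of $T$.

Take $\mu_i=iL$ and let $L\to\infty$. With probability tending to one, all responses are positive and the sets are ranked one above another. On that event $T^*$ is a fixed function of the ranks within sets. By Theorem 2, those ranks have the same distribution as under a null distribution. The limiting power of $T^*$ is therefore at most $\alpha$. ∎

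### 3.3 Binary and Ordinal Outcomes

Suppose we observe only which of finitely many intervals contains $h(R_j)$, with unknown cutpoints $c_1<\dots<c_k$. A nontrivial exact test then exists if and only if two units of the same type receive different treatments.

Such a pair gives the contrast $1\{R_a>R_b\}-1\{R_b>R_a\}$, computed from the categories. Without such a pair, the power of any test is a polynomial in the cumulative probabilities of the types. Choose $\theta$ and the cutpoints so that the numbers $c_l-x_a^T\theta$ are distinct within each class. As the error densities vary with $\tau=0$, the cumulative probabilities fill an open set. For an exact test the polynomial equals $\alpha$ on this set, and hence everywhere.

An exact DID test for binary outcomes therefore needs a further assumption, such as the logit model of Keele et al. (2019). Chamberlain (2010) gives a related result for binary panels.

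### 3.4 Remarks on Interpretation

The number $\tau_0$ depends on the design, including the number of units per cell, and we have not computed it. Large effects may be detectable by conservative tests. Theorem 2 also does not conflict with identification from the full distributions in the cells, because it holds the size of a matched set fixed.

Part (b) of the corollary concerns the worst case over scales and intercepts. A test tailored to a correct guess of the scale may have power. A valid test that uses only the ranks within sets has power at most $\alpha$ against these alternatives on every scale.

## 4 Application: Matched Quadruples

Keele et al. (2019) form $I$ quadruples, each with one person from group $g\in\{0,1\}$ in period $t\in\{0,1\}$. On an unknown scale, their additive model becomes

$$h(R_{igt})=\mu_i+\beta_ig+\delta_it+\tau gt+\epsilon_{igt}.\tag{4}$$

The error density may depend on $i$ and $t$, so the classes are the pairs $(i,t)$. Let

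$$V_i=1\{R_{i11}>R_{i10}\}-1\{R_{i01}>R_{i00}\}.$$

When $\tau=0$ the two indicators are independent and identically distributed. Given that $n$ of the $V_i$ are nonzero, the number $n_+$ equal to one is then binomial$(n,1/2)$. The *sign test* rejects for large $n_+$, randomizing at the boundary to attain level $\alpha$. It is McNemar's test applied to the directions of change.

**Theorem 3.** *Under (4), the sign test is exact. Among all exact tests, it is most powerful against every alternative under which the quadruples are independent and identically distributed, have a density on some scale, and satisfy $\Pr(V_i=1)>\Pr(V_i=-1)$.*

These alternatives include (4) with $\tau>0$, positive error densities, and nuisance parameters drawn independently from any one distribution.

*Proof.* Exactness was shown above. Changing the scale preserves $V_i$ and the class of exact tests, so we may assume that the alternative has a density.

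Write a quadruple as $(u,u';w,w')$, listing the controls before and after, then the treated before and after. Let $\mathcal P$ be the set of product densities on $\mathbb R^4$ formed from compactly supported parallel families. A family is parallel if one increasing map carries the two control distributions onto the two treated distributions. We claim that the span of $\mathcal P$ is dense in

$$\mathcal H=\Big\{p\in L^1(\mathbb R^4):\int Vp=0\Big\}.$$

By the Hahn–Banach theorem, it suffices to show that any bounded $\psi$ that annihilates $\mathcal P$ is a multiple of $V$.

First take uniform densities on short intervals that are ordered in the same way in both groups. Lebesgue's differentiation theorem gives $\psi=0$ almost everywhere on $\{V=0\}$.

Next let each "before" density be an equal mixture over two short intervals, one on each side of the "after" interval. For almost all $u_-<u'<u_+$ and $w_-<w'<w_+$ we obtain

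$$\psi(u_+,u';w_-,w')+\psi(u_-,u';w_+,w')=0.\tag{5}$$

The first point has $V=1$ and the second has $V=-1$. On each of these two regions, $\psi$ is therefore a function of $(u',w')$ alone. Interchanging the periods shows that it is also a function of $(u,w)$ alone. Within either region, any two values of $(u',w')$ are compatible with a common open set of $(u,w)$, so $\psi$ is constant there. By (5) the two constants are opposite. This proves the claim.

A nonzero translation in (3) moves types within a single quadruple. A family for the whole study is therefore parallel if it is parallel in each quadruple. If $T$ is exact, Proposition 1 gives $\int(T-\alpha)\prod_ip_i=0$ for all $p_i\in\mathcal P$. By the claim, this holds for all $p_i\in\mathcal H$.

Let $p_+,p_0,p_-$ be the densities of a quadruple under the alternative, given $V=1,0,-1$. If one of these events has probability zero, use any density supported on it. Both $p_0$ and $(p_++p_-)/2$ lie in $\mathcal H$. So for each set $D$ of indices, $T$ has mean $\alpha$ under

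$$\prod_{i\notin D}p_0\ \prod_{i\in D}\tfrac12(p_++p_-).$$

Condition the alternative on $\{i:V_i\ne0\}=D$. Its likelihood ratio against the last display is $(2\pi)^{n_+}(2-2\pi)^{n-n_+}$, where $\pi=\Pr(V_i=1\mid V_i\neq0)>1/2$. By the Neyman–Pearson lemma, the sign test has at least the conditional power of $T$. Averaging over $D$ completes the proof. ∎

**The cost of not knowing the scale.** Take standard normal errors and a common trend $\delta$, and put $s=\delta/\sqrt2$. Near $\tau=0$, the contrast $V_i$ has mean about $\tau\varphi(s)/\sqrt2$ and variance about $2\Phi(s)\Phi(-s)$. The usual DID contrast on the correct scale has mean $\tau$ and variance 4. The Pitman efficiency of the best exact test, relative to the mean DID on the correct scale, is therefore

$$\varphi(s)^2/\{\Phi(s)\Phi(-s)\}.$$

This equals 0.64, 0.53, 0.30 and 0.02 at $\delta=0,1,2$ and $4$. It does not involve the baseline gap $\beta_i$. The pattern in which the groups start apart and both change can thus be tested on an unknown scale. The test loses efficiency when the trend is so large that the two periods barely overlap.

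**Sensitivity analysis.** Following Keele et al. (2019, §3.3) and Rosenbaum (2002), fix the residuals. Suppose group labels are assigned independently across the pairs formed in each period, with odds between $1/\Gamma$ and $\Gamma$. Under no effect, swapping the labels in both pairs of a quadruple changes $V_i$ to $-V_i$. The probabilities of these two assignments differ by a factor of at most $\Gamma^2$.

Conditioning on the assignments up to these swaps bounds the one-sided $p$-value by

$$\Pr\left[\text{binomial}\{n,\Gamma^2/(1+\Gamma^2)\}\ge n_+\right].$$

This is their argument applied to $V_i$. The bound now holds on every scale, even if the scale differs among quadruples.

## 5 Application: Triple Differences and Group-Specific Trends

In the designs below, treatment is constant within cells, and a cell may contain any number of units. Suppose that

$$x_a+x_d=x_b+x_c\tag{6}$$

forces $a,d$ to occupy the same two cells as $b,c$, counted with multiplicity. Then $z_a+z_d=z_b+z_c$, and the design contains no DID. This property is preserved when we combine matched sets that have separate intercepts and coefficients.

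**Triple differences.** Cells are indexed by three factors, and $x$ contains indicators for all two-factor combinations. Equation (6) says that two pairs of cells have the same two-way margins. A pair of cells is determined by these margins. This is clear if the two cells coincide. If they differ in some factor, the margins involving that factor reveal the other two factors for each cell.

Hence there is no DID, and every exact test is trivial. Theorem 2 and part (b) of the corollary also apply.

Both unknowns are needed for this conclusion. Consider a $2\times2\times2$ design with one error class. On a known scale the triple difference is symmetric about $\tau$, so its sign gives an exact test. With an unknown scale and extreme-value errors, comparisons within four disjoint pairs follow a logit model, and conditioning gives an exact test.

**Group-specific trends.** Let $x$ contain period indicators, group indicators, and group indicators multiplied by time. Equation (6) says that the two pairs of cells involve the same periods and the same groups. If the two groups differ, the last block shows which period belongs to which group. So the pairs of cells coincide, and again there is no DID.

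This holds for any number of groups and periods. Keele et al. (2019) note that an earlier measurement might show the groups to be on different linear paths. Adjusting for such paths in model (1) removes every nontrivial exact test.

**Incomplete two-way tables.** Let $x$ contain only group and period indicators, with one class per period. The solutions of (6) that involve different pairs of cells are the $2\times2$ subtables. A nontrivial exact test exists precisely when some fully observed $2\times2$ subtable has a nonzero interaction contrast in $z$. Longer cycles through the table can identify $\tau$ on a known scale, but they give no nontrivial exact test on an unknown one.

## 6 Discussion

On a known scale, DID is one of many contrasts that remove additive bias. When the scale and the error distribution are unknown, it has a special place: within model (1), every design with a nontrivial exact test contains a DID. Adding a third difference or group-specific trends protects against more additive biases, but it also gives up exact inference on an unknown scale. These specifications and the sign test of Section 4 therefore guard against different threats, and an investigator may wish to report both.

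Two quantitative questions remain. One is how $\tau_0$ depends on the number of units per cell. The other is how much must be known about the scale for a triple difference to recover useful power.

## Appendix

### A.1 Reducing a Statistic to Ranks Outside a Window

The following lemma is in the spirit of the Hunt–Stein theorem and of the Ramsey argument of Moran, Snir and Manber (1985). A scale $g$ acts on vectors coordinatewise.

**Lemma 1.** *Let $\psi$ be bounded and measurable on $\mathbb R^N$, and let $W=[-M,M]$ with $M\ge0$. There is a measurable $\psi^*$ that obeys the same bounds as $\psi$ and equals $\psi$ on $W^N$. It depends on the coordinates outside $W$ only through their order and the side of $W$ on which each lies. For every $p\in L^1(\mathbb R^N)$,*

$$\inf_g\int\psi(gy)p(y)\,dy\le\int\psi^*p\le\sup_g\int\psi(gy)p(y)\,dy.\tag{7}$$

*Proof.* A *configuration* specifies which $r$ coordinates lie above $W$, which $s$ lie below it, and their order. Number those on each side outward from $W$.

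For integers $M<n_1<\dots<n_r$ and $M<m_1<\dots<m_s$, average $\psi$ with the $l$th upper coordinate uniform on $[n_l,n_l+\frac12]$ and the $l$th lower coordinate uniform on $[-m_l-\frac12,-m_l]$. The result $\psi_{n,m}$ is a bounded function of the coordinates in $W$.

Fix a free ultrafilter on the positive integers. On this configuration, define $\psi^*$ as the iterated weak-$*$ limit of $\psi_{n,m}$ in $L^\infty(W^{N-r-s})$ along the ultrafilter, taken in the order $n_r,\dots,n_1,m_s,\dots,m_1$. The limits exist by the Banach–Alaoglu theorem.

All three terms in (7) are continuous in $p$, so it suffices to treat a dense class. Take finitely many disjoint closed intervals outside $W$, called bins. Suppose that $p$ vanishes unless the coordinates outside $W$ lie in distinct bins, and that $p$ is constant as each such coordinate moves within its bin. Functions of this kind are dense in $L^1$.

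Let $g$ fix $W$ pointwise and map the bins linearly, in order, onto intervals $[n_l,n_l+\frac12]$ and $[-m_l-\frac12,-m_l]$. Then $\int\psi(gy)p(y)\,dy$ is a finite sum of integrals of functions $\psi_{n',m'}$ against fixed integrable functions, where $n'$ and $m'$ are subsequences of $n$ and $m$.

Take the iterated limit over all the bin positions, in the order used above. A limit in a variable that is absent from a term leaves that term unchanged. The result is therefore $\int\psi^*p$, which proves (7). ∎

### A.2 Order Probabilities as a Formal Series

Treat the types as noncommuting letters, and discard words of length greater than $N$. For a family $p$ of integrable functions and an interval $U$, let

$$S_U(p)=1+\sum_{w}J_{p1_U}(w)\,w ,$$

where the sum is over nonempty words. Write $S(p)$ when $U=\mathbb R$. This is the signature of the path with velocity $p$.

Let $[A,B]=AB-BA$. A *Lie polynomial* is a linear combination of brackets $[b_1,[b_2,\dots,[b_r,a]\dots]]$ of letters, with $r\ge0$. We use four facts.

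**(F1)** If an interval is split into a left part $U$ and a right part $U'$, its series is $S_US_{U'}$. This follows by splitting the region of integration.

**(F2)** The series $\log S_U(p)$ is a Lie polynomial (Chen 1957; Ree 1958). In particular, the lowest-degree part of $S_U(p)-1$ is a Lie polynomial.

**(F3)** Let $Q$ be a homogeneous Lie polynomial in letters from $E\subset\mathcal A$. Then some family $(u_b)_{b\in E}$ of step functions, supported in an arbitrarily short interval, has series $1+Q+$ terms of higher degree.

This is the usual commutator construction. A single step with integral $t$ in letter $b$ has series $\exp(tb)$. Placing families side by side multiplies their series, and replacing $u(y)$ by $-u(-y)$ inverts the series. The group commutator of $1+A+\cdots$ and $1+B+\cdots$ is $1+[A,B]+\cdots$. Products then give sums of brackets. Finally, replacing $u(y)$ by $u(y/\omega)/\omega$ with $\omega>0$ preserves the series.

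**(F4)** Call a series *parallel* if each word has the same coefficient as all its translates. Parallel series form an algebra, because factorizations of a word correspond to factorizations of its translate. So $\log S(p)$ is parallel when $p$ is.

### A.3 Proof of Proposition 1

The plan is to allow signed error densities. We construct some that reproduce $q$ inside a window and whose contributions outside the window cancel.

Choose $W=[-M,M]$ containing the supports of the $q_a$. Let $\mathcal D$ be the set of differences $x_a-x_b$. Choose a generic $\theta$, multiplied by a large constant so that the numbers $v^T\theta$, $v\in\mathcal D$, are more than

$$\gamma=|\mathcal D|\,(2M|\mathcal D|+1)$$

apart. Put $\eta_a=x_a^T\theta$. Given integrable functions $f_\kappa$, possibly signed, let

$$p_a(y)=f_{\kappa(a)}(y-\eta_a).\tag{8}$$

Every family of the form (8) is parallel.

*Step 1: signed errors.* For every scale $g$,

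$$\int\psi(gy)\prod_jp_{a(j)}(y_j)\,dy=0.$$

This holds for densities by hypothesis, and for nonnegative $f_\kappa$ by homogeneity. For signed $f_\kappa$, substitute $f_\kappa^++tf_\kappa^-$. The integral is a polynomial in $t$ that vanishes for $t\geq0$, and hence at $t=-1$. Lemma 1 now gives $\int\psi^*\prod_jp_{a(j)}=0$.

*Step 2: what must be constructed.* Let $S^-$ and $S^+$ be the series of $p$ to the left and right of $W$. Suppose we find $f_\kappa$ with

$$p=q\text{ on }W,\qquad S^-=S^+=1.\tag{9}$$

Split $\int\psi^*\prod_jp_{a(j)}$ by configuration. Any term with a coordinate outside $W$ has as a factor the coefficient of a nonempty word in $S^-$ or $S^+$, so it vanishes. The remaining term is $\int\psi\prod_jq_{a(j)}$. It is therefore enough to achieve (9).

Begin with

$$f_\kappa(e)=\sum_{b:\,\kappa(b)=\kappa}q_b(e+\eta_b).$$

Then $p_a(y)=\sum_bq_b\{y-(\eta_a-\eta_b)\}$, with the sum over the class of $a$. This equals $q_a$ on $W$. All the $p_a$ are supported in $\mathcal U=\bigcup_{v\in\mathcal D}(v^T\theta+W)$, which has length at most $2M|\mathcal D|$.

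We shall make finitely many corrections. Each adds short closed intervals to $\mathcal U$, and we keep the total added length below one.

*Step 3: a correction.* Let $E\subset\mathcal A$ be nonempty. List all its translates inside $\mathcal A$, including $E$ itself, as $E+v_1,\dots,E+v_n$ with $v_1^T\theta<\dots<v_n^T\theta$. Let $Q$ be a homogeneous Lie polynomial of degree $r$ in which every word has letter set exactly $E$. Write $Q^v$ for its translate by $v$.

We claim that for each $l\in\{0,\dots,n\}$ the $f_\kappa$ can be changed so as to add

$$\sum_{k\le l}Q^{v_k}\ \text{ to }S^-\qquad\text{and}\qquad\sum_{k>l}Q^{v_k}\ \text{ to }S^+,$$

up to terms of degree above $r$, without changing $p$ on $W$.

The values of $s$ for which $s+v_k^T\theta$ is negative for $k\le l$ and positive for $k>l$ form an interval longer than $\gamma$. The values for which some $s+v^T\theta$, $v\in\mathcal D$, lies in $\mathcal U$ have measure less than $\gamma$. Choose $s$ in the first set and outside the second. For small $\omega$, the intervals

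$$I_v=s+v^T\theta+[0,\omega],\qquad v\in\mathcal D,$$

are disjoint from each other and from $\mathcal U$.

Take $u$ from (F3), supported in $[0,\omega]$. For each $b\in E$, add $u_b(e+\eta_b-s)$ to $f_{\kappa(b)}(e)$. This changes $p$ only on the $I_v$. On $I_v$, the letter $b+v$ carries a shifted copy of $u_b$ for each $b\in E$ with $b+v\in\mathcal A$, and all other letters carry zero.

The series on $I_v$ is thus obtained from $1+Q+\cdots$ by setting to zero the letters that have no translate and renaming the rest. If $E+v\subset\mathcal A$, it is $1+Q^v+\cdots$. Otherwise every word of $Q$ is deleted, and the series is $1$ through degree $r$. By (F1), inserting a factor $1+Q^v+\cdots$ anywhere in a tail adds $Q^v$ to the series of that tail through degree $r$. This proves the claim.

*Step 4: induction on the degree.* Suppose $S^\pm=1+P^\pm+\cdots$, where $P^\pm$ are homogeneous of degree $r$ and the omitted terms have higher degree. This holds initially with $r=1$. By (F2), $P^\pm$ are Lie polynomials. By (F1),

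$$S(p)=S^-S(q)S^+=S(q)+P^-+P^+\quad\text{through degree }r.$$

Both $S(p)$ and $S(q)$ are parallel, so $P^-+P^+$ is parallel.

Split $P^\pm$ according to the set of letters in each word. All words of a bracket have the same letters, so the parts are Lie polynomials. Consider one list of translates $E+v_1,\dots,E+v_n$. Let $P_k^\pm$ be the part with letter set $E+v_k$, translated back to $E$. Since $P^-+P^+$ is parallel, $P_k^-+P_k^+=C$ does not depend on $k$.

Set $P_0^-=C$ and $P_{n+1}^-=0$. For $l=0,\dots,n$, apply Step 3 with $Q_l=P^-_{l+1}-P^-_l$. The parts indexed by $k$ become

$$P_k^-+\sum_{l\ge k}Q_l=0,\qquad P_k^++\sum_{l<k}Q_l=P_k^++P_k^--C=0 .$$

Doing this for every list of translates removes degree $r$ from both tails. After degree $N$ we have (9). ∎

### A.4 Proof of Theorem 2

We need a linear independence lemma. The differentiation argument in its proof is standard; see Deneufchâtel et al. (2011).

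**Lemma 2.** *Let $m_1,\dots,m_k$ be distinct, and put $\varphi_l(y)=\varphi(y-m_l)$. For a word $w=l_1\cdots l_r$, let*

$$F_w(y)=\int_{y_1<\dots<y_r<y}\varphi_{l_1}(y_1)\cdots\varphi_{l_r}(y_r)\,dy_1\cdots dy_r ,$$

*with $F_\emptyset=1$. The functions $F_w$ are linearly independent.*

*Proof.* Let $\mathcal K$ be the field generated over $\mathbb R$ by $y$ and the $\varphi_l$. It is closed under differentiation. As $y\to-\infty$, each nonzero element has the form $\rho(y)e^{P(y)}\{1+O(e^{-c|y|})\}$, with $\rho$ rational, $P$ a polynomial and $c>0$.

No nontrivial combination $\sum_lc_l\Phi(y-m_l)$ lies in $\mathcal K$. As $y\to-\infty$, the term with the smallest $m_l$ among those present dominates, up to an exponentially small relative error. Membership in $\mathcal K$ would then force $\Phi(y)/\varphi(y)$ to have the same asymptotic series in $1/y$ as a rational function. That is impossible, because the nonzero coefficients are $\pm1\cdot3\cdots(2n-1)$ and the series diverges.

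Suppose there is a nontrivial relation $\sum_w\rho_wF_w=0$ with $\rho_w\in\mathcal K$. Choose one whose greatest word length $r$ is minimal, and then one with the fewest words of that length. Clearly $r\ge1$. Normalize it so that some word $w_0l_0$ of length $r$ has coefficient one. Since $F_{wl}'=\varphi_lF_w$, differentiation gives

$$\sum_w\Big(\rho_w'+\sum_l\rho_{wl}\varphi_l\Big)F_w=0.$$

This relation has fewer words of length $r$, so all its coefficients vanish. Hence the $\rho_{w_0l}$ are constants, not all zero, and $\rho_{w_0}'=-\sum_l\rho_{w_0l}\varphi_l$. Integrating places a nontrivial combination of the $\Phi(y-m_l)$ in $\mathcal K$, a contradiction. ∎

Let $\mathfrak h$ be the finite-dimensional space of parallel Lie polynomials. For a bracket $B$, let $\overline B$ be the sum of all its translates, including $B$ itself. Splitting by letter sets, as in Step 4 above, shows that the $\overline B$ span $\mathfrak h$.

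Fix a generic $\theta$, put $\eta_a=x_a^T\theta$, and define $p$ from $f$ by (8). By (F2) and (F4), the map $f\mapsto\log S(p)$ takes values in $\mathfrak h$. We show that its derivative at $f_\kappa\equiv\varphi$ is onto $\mathfrak h$.

Write $S_y=S_{(-\infty,y)}(p)$, so that $dS_y/dy=S_y\sum_bp_b(y)\,b$. Perturb one $f_\kappa$ in the direction of a smooth, compactly supported function $u$. Differentiating the iterated integrals and using (F1) gives

$$\dot S\,S^{-1}=\int u(e)\,G_\kappa(e)\,de,\qquad G_\kappa(e)=\sum_{a:\,\kappa(a)=\kappa}S_{e+\eta_a}\,a\,S_{e+\eta_a}^{-1}.$$

For a fixed series $A$, the derivative of $S_yAS_y^{-1}$ in $y$ is $\sum_bp_b(y)\,S_y[b,A]S_y^{-1}$. Integrating repeatedly,

$$G_\kappa(e)=\sum_{a:\,\kappa(a)=\kappa}\ \sum_{r=0}^{N-1}\ \sum_{b_1,\dots,b_r}F_{a;b_1\cdots b_r}(e)\,[b_1,[b_2,\dots,[b_r,a]\dots]].$$

Here $F_{a;b_1\cdots b_r}$ is the function of Lemma 2 with successive shifts $\eta_{b_1}-\eta_a,\dots,\eta_{b_r}-\eta_a$.

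Because $\theta$ is generic and $x$ includes the class indicators, two terms have the same sequence of shifts exactly when their lists $(b_1,\dots,b_r,a)$ are translates. After we collect equal functions, the coefficients in $G_\kappa$ are the sums $\overline B$ for brackets whose last letter is in class $\kappa$.

By Lemma 2, the values of $G_\kappa$ span the same space as these coefficients. So do the integrals $\int uG_\kappa$, since $G_\kappa$ is continuous. As $\kappa$ varies they span $\mathfrak h$. Right multiplication by $S^{-1}$ and the derivative of the logarithm are both invertible. The derivative of $f\mapsto\log S(p)$ therefore has rank $\dim\mathfrak h$.

Choose $\dim\mathfrak h$ perturbations $u_l=(u_{l\kappa})_\kappa$ whose images form a basis. Let $p^{t,\theta}$ be the family (8) with $\tilde f_\kappa=\varphi+\sum_lt_lu_{l\kappa}$. The design contains no DID, so the family

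$$q^{\theta,\tau}_a(y)=\varphi(y-x_a^T\theta-\tau z_a)$$

is well defined and parallel, as shown in the proof of Theorem 1. The smooth function

$$(t,\theta,\tau)\longmapsto\log S(p^{t,\theta})-\log S(q^{\theta,\tau})$$

therefore takes values in $\mathfrak h$. It vanishes whenever $t=0$ and $\tau=0$, and at the chosen $\theta$ its derivative in $t$ is invertible there.

The implicit function theorem gives a solution $t=O(|\tau|)$ of $S(p^{t,\theta})=S(q^{\theta,\tau})$, uniformly for $\theta$ in a neighborhood. Finitely many such neighborhoods cover $\Theta$.

The perturbations are bounded with compact support, so $|\tilde f_\kappa/\varphi-1|\le K|\tau|$, and $\tilde f_\kappa>0$ once $\tau_0$ is small. Equality of the coefficients of degree one shows that each $\tilde f_\kappa$ integrates to one. Finally, the probability of the ordering $R_{j_1}<\dots<R_{j_N}$ is the coefficient of the word $a(j_1)\cdots a(j_N)$. Equality of the coefficients of degree $N$ shows that the two distributions of ranks agree. ∎
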